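\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tz}{\tilde z}
\newcommand{\ty}{\tilde y}
\newcommand{\tM}{\tilde M}
\newcommand{\restate}[2]{\par\bigskip\noindent\textbf{Restatement of #1.} {\itshape #2}\par\medskip}

\begin{document}

\begin{center}
{\LARGE Label Shift Stops Error Accumulation\\[4pt] in Gradual Domain Adaptation}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A classifier that follows a drifting distribution without new labels inherits its own mistakes. For margin classifiers under small Wasserstein-infinity shifts, Kumar, Ma and Liang bound the resulting error by a quantity exponential in the number of domains $T$, assuming that the class proportions never change. We remove this assumption and show that constant proportions are the hardest case. We give an algorithm for which the exponential factor is replaced by an explicit effective horizon, determined by the sequence of class proportions. The effective horizon is at most $T$, and it stays bounded for all $T$ if the proportions keep fluctuating. The algorithm is not told the proportions, and we assume nothing more about the shape of the classes. With infinite unlabeled data, we prove a lower bound of the same order for every sequence of proportions bounded away from $0$ and $1$.
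\end{abstract}

\section{Introduction}

A deployed model often receives labels once and then only unlabeled data, whose distribution slowly changes. Gradual domain adaptation tries to follow this change by passing pseudolabels from each domain to the next. The difficulty is that nothing corrects a wrong pseudolabel, so mistakes build up.

Kumar, Ma and Liang~\cite{kumar} quantified this for linear classifiers of norm at most $R$. Suppose that the source model has ramp loss at most $\alpha$, that every domain admits a classifier this good, and that each class moves by at most $\rho<1/R$ per step. Their main theorem and its corollary bound the loss of gradual self-training after $T$ steps, with $n$ examples per step, by
\begin{equation}\label{eq:kml}
\Big(\frac{2}{1-\rho R}\Big)^{T+1}\big(\alpha+\tilde O(1/\sqrt n)\big).
\end{equation}
Later bounds are linear in $T$ but contain the total distance travelled as an additive term~\cite{wang,he}. Bounds that do not grow with $T$ have required the domains to lie in a restricted family, such as Gaussian mixtures~\cite{kumar,saberi}.

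The bound~\eqref{eq:kml} also assumes that there is no label shift: the fraction $\pi_t$ of positive examples is the same at all times. Kumar et al.\ observe that this fails on their Portraits dataset, and suggest that it could make the task harder. In this paper, \emph{we show that label shift makes gradual adaptation easier, and we determine by how much}.

For intuition, suppose that a group of positive examples of mass $m$ has been pseudolabeled negative. If the positive class becomes more common, this group grows while the rest of its supposed class shrinks. A relative change $\eta$ in the proportions leaves a discrepancy of about $\eta m$, which is visible without labels. For classes that do not move, this is a known way to identify them~\cite{duplessis,roberts}. Here the classes do move, and their motion could explain the discrepancy away. However, only a mass of about $\rho R\alpha$ can cross a good decision boundary in one step. So the mistake can stay hidden only if $m\lesssim\rho R\alpha/\eta$.

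\medskip
\textbf{Our results}: Define the size of the label shift at step $t$, and the \emph{effective horizon}, by
\begin{equation}\label{eq:H}
\eta_t=\frac{|\pi_t-\pi_{t-1}|}{\pi_t(1-\pi_t)},\qquad
H_0=0,\qquad H_t=\min\Big\{H_{t-1}+1,\ \frac1{\eta_t}\Big\},
\end{equation}
where $1/0=\infty$. For this summary, keep $\pi_t$ away from $0$ and $1$, and $\rho R$ away from $1$. We show that with infinite unlabeled data, the best achievable worst-case target error is
\begin{equation}\label{eq:rate}
\Theta\big(\alpha\,(1+\rho R\,H_T)\big),
\end{equation}
provided the same expression was below a small constant at earlier times. The upper bound is our main result (Theorem~\ref{thm:main}), and it holds for finite samples with an added $\tilde O((1+H_T)/\sqrt n)$. The lower bound holds for each sequence of proportions separately. The proviso cannot be dropped, because once the expression is large the two classes can trade places unnoticed (Theorem~\ref{thm:lower}).

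Without label shift we have $H_T=T$, no proviso is needed, and our bound replaces the exponential in~\eqref{eq:kml} by $1+\rho RT$. If the proportions change by at least $\nu$ at every step, the error is
\[
O\Big(\alpha+\frac{\rho R\alpha+\tilde O(1/\sqrt n)}{\nu}\Big)
\]
however far the classes travel. In particular, when $\nu\geq\rho R$, enough unlabeled data gives error $O(\alpha)$. Up to a constant, that is also what target labels would guarantee.

Gradual self-training does not enjoy these guarantees (Example~\ref{ex:st}), so we analyze a different algorithm. For proportions that change at every step, we also give a one-pass variant of self-training (Proposition~\ref{prop:one}). Our results are statistical. We do not claim efficient running times, and we report no experiments.

\section{Setup}

\textbf{Gradually shifting distributions:} The domains $P_0,\dots,P_T$ are distributions on $\mathbb R^d\times\{-1,1\}$. We write $\pi_t^y=P_t(Y=y)\in(0,1)$ and $\pi_t=\pi_t^1$, and we let $P_t^y$ be the law of $X$ given $Y=y$. The learner has a source model $\theta_0$ and, for each $0\le t\le T$, a batch $S_t$ of $n$ independent inputs from $P_t$. The batch $S_0$ may consist of inputs used to train $\theta_0$. We write $\hE_t$ for the average over $S_t$. In the analysis, each input carries a hidden true label $Y$.

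\medskip
\textbf{Models and objectives:} As in~\cite{kumar}, the models are $M_\theta(x)=w^\top x+b$, where $\theta$ ranges over $\Theta_R=\{(w,b):\|w\|_2\le R,\ b\in\mathbb R\}$. A model predicts $\sign(M_\theta(x))$, with $\sign(0)=1$. With the ramp function $r(m)=\min(1,\max(0,1-m))$, its loss is $L_r(\theta,P)=\E_P\,r(YM_\theta(X))$. This is at least its misclassification probability $\Err(\theta,P)$.

\medskip
\textbf{Baseline method:} Gradual self-training labels domain $t$ with the predictions of $\theta_{t-1}$. It then takes $\theta_t\in\Theta_R$ to minimize the ramp loss on those labels.

\medskip
\textbf{Consistent pseudolabeling:} Our algorithm accepts only pseudolabels under which each class appears to move slowly. Its parameters are $s\in(0,1)$, $\Lambda\ge1$ and $\xi>0$. Let
\[
g=\min(\tfrac12,1-s),\qquad
\psi(m)=\min\big(1,\max(0,\tfrac12+m/g)\big),\qquad
\mathcal F=\{\min(M_\theta,M_{\theta'}):\theta,\theta'\in\Theta_R\}.
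\]
For $F\in\mathcal F$, the function $\psi(F)$ is a soft indicator of an intersection of two halfspaces.

A \emph{labeling} $z$ assigns a label to every example in every batch. It is \emph{consistent} if there are weights $\omega_t^y\in[1/\Lambda,1]$ such that, for all times $t,u$, both labels $y$, and all $F\in\mathcal F$,
\begin{equation}\label{eq:cons}
\omega_t^y\,\hE_t\big[\ind{z=y}\,\psi(F)\big]\ \le\
\omega_u^y\,\hE_u\big[\ind{z=y}\,\psi(F+|t-u|s)\big]+2\xi/g .
\end{equation}
In words, the mass that a class puts in a region at one time must be found in a slightly larger region at another time. The weights allow a class to grow or shrink, but only as a whole.

The algorithm chooses a consistent labeling $z$ and models $\theta_1,\dots,\theta_T\in\Theta_R$ that minimize the \emph{cost}
\begin{equation}\label{eq:cost}
\max_{0\le t\le T}\ \hE_t\,r(zM_{\theta_t})
\end{equation}
to within $\xi$, keeping $\theta_0$ fixed. It outputs the last model, which we call $\hat\theta_T$. If no labeling is consistent, it outputs $\theta_0$.

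\section{Theory for the margin setting}\label{sec:theory}

We first show that gradual self-training can fail under any sequence of proportions. We then bound the error of consistent pseudolabeling, show that the bound is tight, and give the one-pass variant. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Assumptions}\label{sec:assume}

We keep three assumptions of~\cite{kumar} and drop the fourth, that $\pi_t$ is constant.

\medskip
\textbf{Separation assumption}: $L_r(\theta_0,P_0)\le\alpha$, and for each $t\ge1$ some $\theta_t^*\in\Theta_R$ has $L_r(\theta_t^*,P_t)\le\alpha$. Our $\alpha$ is the $\alpha_0$ of~\cite[Corollary 3.3]{kumar}.

\medskip
\textbf{Gradual shift assumption}: $W_\infty(P_{t-1}^y,P_t^y)\le\rho$ for all $t$ and $y$, where $0<\rho<1/R$. Here $W_\infty$ is the infimum, over couplings $(X,X')$, of the essential supremum of $\|X-X'\|_2$. The Monge form in~\cite{kumar} allows only couplings given by maps, so our upper bounds cover it.

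\medskip
\textbf{Bounded data assumption}: $\E_{P_t}\|X\|_2^2\le B^2$ for all $t$.

\medskip
\textbf{Parameters}: Let $\kappa>0$ be a lower bound on all $\pi_t^y$, and let $\Lambda$ be an upper bound on all ratios $\pi_t^y/\pi_u^y$. We can always take $\Lambda=1/\kappa$, and without label shift we can take $\Lambda=1$. For a failure probability $\delta\in(0,1)$, we run the algorithm with this $\Lambda$ and with
\[
s=\rho R,\qquad \xi=\frac{12BR+8+\sqrt{\log(6(T+1)/\delta)}}{\sqrt n}.
\]
The algorithm needs neither $\alpha$ nor the proportions.

\subsection{Label shift: the baseline fails}

Self-training never compares masses across domains, so it can miss the evidence that label shift provides.

\newcommand{\stText}{Let $R=1$, $s\in(0,1)$, $\alpha\in(0,\frac12]$ and $T\ge12/(\alpha s)$. For every sequence of proportions there are domains in $\mathbb R$ satisfying the assumptions, each admitting a model of zero loss, on which gradual self-training with infinite data has $\Err(\theta_T,P_T)\ge(1-\alpha)\pi_T$.}
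\begin{example}\label{ex:st}\stText\end{example}

\subsection{Consistent pseudolabeling improves error}

Our bound is the finite-sample form of the recursion~\eqref{eq:H}. Let $K=220\Lambda^2/g$, which is at most $440\Lambda^2/(1-\rho R)$, and define
\begin{equation}\label{eq:Phi}
\Phi_0=\alpha+\xi,\qquad
\Phi_t=\min\Big\{\Phi_{t-1}+s(\alpha+\xi),\ \ \alpha+\xi+\frac{s\alpha+\xi}{\eta_t}\Big\}.
\end{equation}
The first branch lets the error grow additively. The second resets it to a level that does not depend on its past.

\newcommand{\mainText}{Under the assumptions of Section~\ref{sec:assume}, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] For any proportions, $L_r(\hat\theta_T,P_T)\le K(\alpha+\xi)(1+sT)$.
\item[(ii)] If $5K\Phi_{t-1}\le\kappa$ at every step $t$ with $\pi_t\ne\pi_{t-1}$, then
\[
L_r(\hat\theta_T,P_T)\ \le\ K\Phi_T\ \le\ K\big(\alpha+\xi+(s\alpha+\xi)H_T\big).
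\]
\end{enumerate}}
\begin{theorem}\label{thm:main}\mainText\end{theorem}

We sketch the proof. With high probability the true labels are consistent and have low cost. It therefore suffices to show that any other such labeling is close to them. Split each batch into four cells according to the true label and the pseudolabel. Up to a mass $O(\alpha+\xi)$, each cell is an intersection of two halfspaces, so~\eqref{eq:cons} controls it. A margin argument then shows that the two mislabeled cells gain only $O(\alpha+\xi)$ mass in about $1/s$ steps. This gives (i).

For (ii), we compute the mass that a cell's region had one step earlier in two ways. It must scale like the cell's true class, and it must also scale like its pseudo-class. The two correctly labeled cells are large, which forces each pseudo-class to scale like the true class of the same name. A mislabeled cell must then scale by two factors that differ by about $\eta_t$. This is possible only if it is small.

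If label shift recurs, the horizon survives only in the factor $\sqrt{\log T}$ inside $\xi$.

\newcommand{\corText}{Under the assumptions of Section~\ref{sec:assume}, suppose that every $\ell$ consecutive steps include one with $|\pi_t-\pi_{t-1}|\ge\nu>0$. Then with probability at least $1-\delta$,
\[
L_r(\hat\theta_T,P_T)\le\frac{5K}{\kappa}\Big((\alpha+\xi)(1+s\ell)+\frac{s\alpha+\xi}{4\nu}\Big).
\]}
\begin{corollary}\label{cor:free}\corText\end{corollary}

Small random fluctuations are enough. Perturb any fixed sequence of proportions by independent noise uniform on $[-2\nu,2\nu]$. Given the past, each step then has $|\pi_t-\pi_{t-1}|\ge\nu$ with probability at least $1/2$. By a union bound, the condition of the corollary holds for $\ell=\lceil\log_2(T/\delta)\rceil$ with probability at least $1-\delta$.

\subsection{The effective horizon is essential}

For lower bounds, we give the learner $\theta_0$, the labeled distribution $P_0$, the exact input distribution of every domain, and all parameters. It may be randomized and may output any classifier. Since it can simulate samples, the bounds apply for every $n$.

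\newcommand{\lowText}{Let $R>0$, $s=\rho R\in(0,1)$ and $\alpha\in(0,\frac12]$, and fix any $\pi_0,\dots,\pi_T\in[\kappa,1-\kappa]$. In both parts below, the instances lie in $\mathbb R^3$ and satisfy the assumptions with $B=2/R$, even for the Monge form of $W_\infty$.
\begin{enumerate}
\item[(i)] There are two instances with these proportions such that every learner, on one of them, has expected target error at least $\frac{\kappa}{80}\min\{1,\alpha(1+sH_T)\}$.
\item[(ii)] Suppose that $\alpha sH_\tau\ge40/\kappa^2$ for some $\tau\le T$. Then there are two instances such that every learner, on one of them, has expected target error at least $1/2$. The first has proportions $\pi_t$. The second has proportions in $[\kappa,1-\kappa]$ that equal $1-\pi_t$ for $t\ge\tau$.
\end{enumerate}}
\begin{theorem}\label{thm:lower}\lowText\end{theorem}

As $n\to\infty$ we have $\Phi_t\to\alpha(1+sH_t)$. So part (i) and Theorem~\ref{thm:main} give the rate~\eqref{eq:rate}, and knowing the proportions would not improve it. Part (ii) shows that, for a learner that does not know them, the condition in Theorem~\ref{thm:main}(ii) is needed up to its constant. After a long stretch with little label shift, later label shift cannot reveal which class is which. We do not claim that our dependence on $n$, $\kappa$, $\Lambda$ or $1-\rho R$ is optimal.

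The construction places the data on the corners of a square, joined by a thin ring of mass $\alpha$. One instance is labeled by the first coordinate and the other by the second. Mass travels along the ring to the two corners where they disagree, and $H_T$ measures how much can be parked there.

\subsection{A one-pass variant}

Consistent pseudolabeling optimizes over all batches together. When the proportions change at every step, two batches at a time are enough. Given the current model $\theta$, we compute the next model $\theta'$ as follows.
\begin{enumerate}
\item Choose a model $M^\circ$ in the class that maximizes $\hE_t\,\psi(M)-\hE_{t-1}\,\psi(M+s)$, to within $\xi$.
\item Of the two labelings $\pm\sign(M^\circ)$ of $S_t$, keep the one that agrees more often with $\sign(M_\theta)$.
\item Let $\theta'\in\Theta_R$ minimize the empirical ramp loss on these labels, to within $\xi$.
\end{enumerate}
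Step 1 adapts the density-difference method of du Plessis et al.~\cite{duplessis}. We add the offset $s$, which prevents a model from scoring well merely because the classes moved.

\newcommand{\oneText}{Under the assumptions of Section~\ref{sec:assume}, with probability at least $1-\delta$ the following holds for all $t\geq1$ and $\theta\in\Theta_R$. If $\nu=|\pi_t-\pi_{t-1}|>0$ and $L_r(\theta,P_{t-1})\le g\kappa/20$, then
\[
L_r(\theta',P_t)\le\frac{100}{g\kappa}\Big(\alpha+\frac{s\alpha+\xi}{\nu}\Big).
\]}
\begin{proposition}\label{prop:one}\oneText\end{proposition}

The one-step bound of~\cite[Theorem 3.2]{kumar} multiplies the previous loss by $2/(1-\rho R)$. Here the previous loss does not appear on the right, since the old model supplies only one bit. As long as the right side is at most $g\kappa/20$, the proposition can be applied step after step.

\section{Related work}

\textbf{Gradual domain adaptation} was first analyzed by Kumar et al.~\cite{kumar}. We take from them the setting, the use of the margin to absorb a shift, and the stability of the ramp loss under relabeling. Wang et al.~\cite{wang} and He et al.~\cite{he} bound the increase in a Lipschitz loss by $\tilde O(T\Delta+T/\sqrt n+1/\sqrt{nT})$, where $\Delta$ is the average Wasserstein distance between consecutive joint distributions. Their result needs no separation, so it applies in cases where ours does not. In the margin setting, however, their term $T\Delta$ does not shrink with $\alpha$, and label shift only contributes to it.

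Saberi et al.~\cite{saberi} stop error propagation when all domains lie in a known family that satisfies a compatibility condition, such as Gaussian mixtures or expandable distributions. Other analyses treat adversarial self-training~\cite{shi}, confidence filtering~\cite{heidarizadeh} and labeled intermediate domains~\cite{dong}. We are not aware of an earlier bound for gradual adaptation that improves with label shift.

\medskip
\textbf{Learning from unlabeled sets with different class proportions} is the source of the signal that we use~\cite{duplessis,scott,menon,lu}. Du Plessis et al.~\cite{duplessis} recover two classes, up to exchanging their names, from the sign of a density difference. Roberts et al.~\cite{roberts} identify classes as sets of inputs whose prevalence changes together across domains, which is the principle behind our reset step. In these works the sets share their class-conditional distributions. Kumagai et al.~\cite{kumagai} allow a shift between training and testing, given two unlabeled sets with known proportions in each phase. In our setting no two sets need share their class-conditionals, and the proportions are unknown. Our contribution is the sharp balance between this signal and the drift that masks it.

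\medskip
\textbf{Online label shift}~\cite{wu,bai,baby} also concerns proportions that change over time, but it holds the class-conditionals fixed. Fitting a model through a restricted family of tests, as in~\eqref{eq:cons}, follows the idea of minimum distance estimation~\cite{yatracos}. Our lower bounds use the standard two-point method.

\appendix
\section{Proofs for Section~\ref{sec:theory}}\label{sec:proofs}

Our constructions use the following \emph{path coupling}. Suppose that a distribution has mass at least $p$ at each point of a path whose consecutive points are at most $\rho$ apart. Advance mass $p$ from each point, except the last, to its successor. The net effect is to move mass $p$ from the first point to the last, at $W_\infty$ distance at most $\rho$. We write $\delta_x$ for a point mass at $x$.

\restate{Example~\ref{ex:st}}{\stText}

\begin{proof}
Let $U$ be uniform on $\lceil2/s\rceil+1\le4/s$ equally spaced points from $-1$ to $1$. Put $\beta=\alpha/3$ and $p_t=\min(2\beta+t\beta s/4,\ 1-\alpha)$, and define
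\[
P_t^{-1}=\delta_{-3},\qquad P_t^{1}=\beta U+p_t\delta_{-1}+(1-\beta-p_t)\delta_1 .
\]
Each grid point has mass at least $\beta s/4$ under $P_t^1$, so the path coupling gives the gradual shift assumption. The model $x+2$ has zero loss on every domain. The source model $M_{\theta_0}(x)=x$ has loss at most $\beta+p_0=\alpha$.

We show by induction that every $\theta_t$ labels the point $-1$ negative and the point $1$ positive. Suppose that $\theta_{t-1}$ does. Then it has positive slope, so it also labels $-3$ negative. On the resulting pseudolabels the model $x$ has loss at most $\pi_t\beta$, because only the component $U$ contributes. Both $p_t$ and $1-\beta-p_t$ are at least $2\beta$. So a model that contradicts the pseudolabel at $-1$ or at $1$ has loss at least $2\pi_t\beta$, and is not a minimizer.

It follows that $\Err(\theta_T,P_T)\ge\pi_Tp_T$, and $p_T=1-\alpha$ when $T\ge12/(\alpha s)$.
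\end{proof}

\restate{Theorem~\ref{thm:main}}{\mainText}

We first record some elementary facts. The class $\mathcal F$ contains $\pm M_\theta$, is closed under adding constants, and consists of $R$-Lipschitz functions. We have $s\le1-g$. The function $\psi$ is nondecreasing, equals $0$ on $(-\infty,-g/2]$ and $1$ on $[g/2,\infty)$, and satisfies $\psi(-m)=1-\psi(m)$. Moreover,
\begin{equation}\label{eq:basic}
\ind{m<1-g/2}\le\frac2g\,r(m),\qquad \psi(m+s)-\psi(m-s)\le4s .
\end{equation}
The second inequality holds because $\psi$ is $2$-Lipschitz when $s\le1/2$, and $4s>1$ otherwise.

Finally, for every $R$-Lipschitz $F$ and all $t,u,y$,
\begin{equation}\label{eq:shift}
\E_{P_t^y}\,\psi(F)\le\E_{P_u^y}\,\psi(F+|t-u|s).
\end{equation}
For $|t-u|=1$, take a coupling with $\|X-X'\|_2\le\rho'$, use $F(X)\le F(X')+R\rho'$, and let $\rho'\downarrow\rho$. Iterating gives the general case.

The first lemma is a uniform convergence bound. It needs some care because the bias $b$ is unbounded.

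\begin{lemma}\label{lem:unif}
With probability at least $1-\delta$, for all $t$, $y$, $\theta\in\Theta_R$ and $F\in\mathcal F$,
\[
\big|\hE_t\,r(YM_\theta)-L_r(\theta,P_t)\big|\le\xi,\qquad
\big|\hE_t[\ind{Y=y}\psi(F)]-\pi_t^y\,\E_{P_t^y}\psi(F)\big|\le\xi/g .
\]
\end{lemma}

\begin{proof}
Let $\epsilon_i$ be independent uniform signs. We use two standard results. First, consider a $[0,1]$-valued class with Rademacher complexity $\mathcal R=\E\sup_f\frac1n\sum_i\epsilon_if(X_i,Y_i)$. Each of its two one-sided uniform deviations is at most $2\mathcal R+\sqrt{\log(1/\delta')/(2n)}$ with probability at least $1-\delta'$~\cite[Theorem 3.3]{mohri}. Second, if $f_1,\dots,f_n$ are $L$-Lipschitz and $A\subseteq\mathbb R^n$, then $\E\sup_{v\in A}\sum_i\epsilon_if_i(v_i)\le L\,\E\sup_{v\in A}\sum_i\epsilon_iv_i$~\cite[Lemma 26.9]{ssbd}.

Condition on a sample. Let each $f_i$ be $L$-Lipschitz, constant on $(-\infty,-1]$, and constant on $[1,\infty)$. Put $l_i=R\|x_i\|_2+1$, and order the sample so that $l_i$ is nondecreasing. Put $c_i(b)=\min(1,|b|/l_i)$. Clipping $b$ to $[-l_i,l_i]$ does not change $f_i(w^\top x_i+b)$, so
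\[
f_i(w^\top x_i+b)=f_i\big(w^\top x_i+\sign(b)\,l_i\,c_i(b)\big).
\]
The sequence $c_i(b)$ is nonincreasing in $i$ and lies in $[0,1]$. Summation by parts therefore gives $|\sum_i\epsilon_il_ic_i(b)|\le\max_k|\sum_{i\le k}\epsilon_il_i|$. By Doob's $L^2$ inequality, the right side has mean at most $2(\sum_il_i^2)^{1/2}$. Contraction and Cauchy--Schwarz now give
\[
\E_\epsilon\sup_{\theta\in\Theta_R}\sum_i\epsilon_if_i(M_\theta(x_i))
\le L\Big(R\big(\textstyle\sum_i\|x_i\|_2^2\big)^{1/2}+2\big(\sum_il_i^2\big)^{1/2}\Big).
\]
Averaging over the sample with Jensen's inequality yields $\mathcal R\le L(3BR+2)/\sqrt n$.

This covers the class $r(YM_\theta)$ with $L=1$, and the class $\ind{Y=y}\psi(M_\theta)$ with $L=1/g$. Each function $\ind{Y=y}\psi(F)$ is the minimum of two members of the latter class. By the identity $\min(v,v')=\frac12(v+v'-|v-v'|)$ and contraction, taking minima at most doubles $\mathcal R$. A union bound over three classes, two directions and $T+1$ domains finishes the proof.
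\end{proof}

From now on we work on the event of Lemma~\ref{lem:unif}, and we put $a=\alpha+2\xi$. The next lemma says that the true labels are a candidate solution.

\begin{lemma}\label{lem:truth}
The true labeling is consistent, with weights $\omega_t^y=(\min_v\pi_v^y)/\pi_t^y$. With the models $\theta_0,\theta_1^*,\dots,\theta_T^*$, its cost is at most $\alpha+\xi$. Hence the solution found by the algorithm has cost at most $a$.
\end{lemma}

\begin{proof}
The weights lie in $[1/\Lambda,1]$. Multiplying~\eqref{eq:shift} by $\min_v\pi_v^y$ gives the population version of~\eqref{eq:cons}, with no slack. Passing to the sample changes each side by at most $\xi/g$. The bound on the cost follows from the separation assumption and Lemma~\ref{lem:unif}.
\end{proof}

Write $z,\omega,M_t$ for the true labeling, its weights and its models. Write $\tz,\tilde\omega,\tM_t$ for those of the algorithm. Let $e_t=\hE_t\ind{z\ne\tz}$. We first show that $e_t$ grows slowly.

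\begin{lemma}[Slow growth]\label{lem:growth}
For all $u\le t$, we have $e_t\le\Lambda e_u+\dfrac{8\Lambda^2a}{g}\big(1+4s(t-u)\big)$.
\end{lemma}

\begin{proof}
Define the weighted disagreement $d_t=\sum_y\omega_t^y\,\hE_t\ind{z=y,\tz=-y}$, so that $e_t/\Lambda\le d_t\le e_t$.

Suppose first that $\sigma=(t-u)s\le1-g$. Call an example in $S_t$ \emph{weak} if $\tz\tM_t<1-g/2$. By~\eqref{eq:basic}, at most a fraction $2a/g$ of $S_t$ is weak. Fix $y$ and let $F=-y\tM_t$. At an example of $S_t$ that is not weak,
\begin{equation}\label{eq:weak}
\tz=-y\ \Longrightarrow\ \psi(F-\sigma)=1,\qquad\qquad \tz=y\ \Longrightarrow\ \psi(F+\sigma)=0 .
\end{equation}
The first implication, followed by consistency of $z$, gives
\begin{align*}
\omega_t^y\,\hE_t\ind{z=y,\tz=-y}
&\le\omega_t^y\,\hE_t[\ind{z=y}\psi(F-\sigma)]+\hE_t\ind{z=y,\text{ weak}}\\
&\le\omega_u^y\,\hE_u[\ind{z=y}\psi(F)]+\hE_t\ind{z=y,\text{ weak}}+2\xi/g .
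\end{align*}
Splitting according to the value of $\tz$,
\[
\omega_u^y\,\hE_u[\ind{z=y}\psi(F)]\le\omega_u^y\,\hE_u\ind{z=y,\tz=-y}+\hE_u[\ind{\tz=y}\psi(F)].
\]
We carry the last term back to time $t$ by consistency of $\tz$, and use the second implication in~\eqref{eq:weak}:
\[
\hE_u[\ind{\tz=y}\psi(F)]\le\Lambda\big(\hE_t[\ind{\tz=y}\psi(F+\sigma)]+2\xi/g\big)
\le\Lambda\big(\hE_t\ind{\tz=y,\text{ weak}}+2\xi/g\big).
\]
Combine these three displays and sum over $y$. Since $2\xi\le a$, we get
\[
d_t\le d_u+(1+\Lambda)(2a+4\xi)/g\le d_u+8\Lambda a/g .
\]

For general $u\le t$, let $k=\lfloor(1-g)/s\rfloor$. As $(1-g)/s\ge1$, we have $k\ge(1-g)/(2s)\ge1/(4s)$. So the interval from $u$ to $t$ splits into at most $1+4s(t-u)$ blocks of at most $k$ steps. Add the last display over the blocks, and use $e_t\le\Lambda d_t$ and $d_u\le e_u$.
\end{proof}

The next lemma is the key step. It shows that label shift turns a rough bound on $e_t$ into a sharp one.

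\begin{lemma}[Reset]\label{lem:reset}
Let $q=4a/g$. If $t\ge1$, $\eta_t>0$ and $2e_t+3q+\xi/g\le\kappa$, then
\[
e_t\le3q+\frac{24\Lambda(sq+\xi/g)}{\eta_t}.
\]
\end{lemma}

\begin{proof}
Write $e=e_t$, $\eta=\eta_t$ and $m_{y,\ty}=\hE_t\ind{z=y,\tz=\ty}$. Define the scaling factors $\lambda_y=\omega_t^y/\omega_{t-1}^y$ and $\tilde\lambda_y=\tilde\omega_t^y/\tilde\omega_{t-1}^y$, which lie in $(0,\Lambda]$. By Lemma~\ref{lem:truth}, $\lambda_y=\pi_{t-1}^y/\pi_t^y$, so $|\lambda_1-\lambda_{-1}|=\eta$. Put $D=\max_y|\lambda_y-\tilde\lambda_y|$. Then, for all $y$ and $\ty$,
\begin{equation}\label{eq:lam}
|\lambda_y-\tilde\lambda_{\ty}|\le\eta+D,\qquad |\lambda_y-\tilde\lambda_{-y}|\ge\eta-D .
\end{equation}

\textbf{Step 1 (Isolating a cell)}: Call an example in $S_t$ \emph{clean} if $zM_t\ge1-g/2$ and $\tz\tM_t\ge1-g/2$. By~\eqref{eq:basic}, at most a fraction $q$ of $S_t$ is not clean. Fix $y,\ty$ and let $F=\min(yM_t,\ty\tM_t)\in\mathcal F$. At a clean example, $F\ge1-g/2$ if $(z,\tz)=(y,\ty)$, and $F\le-1+g/2$ otherwise. Since $s\le1-g$, at every clean example
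\begin{equation}\label{eq:clean}
\psi(F-s)=\psi(F)=\psi(F+s)=\ind{z=y,\tz=\ty}.
\end{equation}
With~\eqref{eq:basic}, this gives $\hE_t[\psi(F+s)-\psi(F-s)]\le4sq$.

\textbf{Step 2 (Counting in two ways)}: Apply~\eqref{eq:cons} for $z$ between times $t-1$ and $t$, in both directions. Divide by the weight at time $t-1$ and sum over the two classes:
\[
\hE_t[\lambda_z\psi(F-s)]-4\Lambda\xi/g\ \le\ \hE_{t-1}\psi(F)\ \le\ \hE_t[\lambda_z\psi(F+s)]+4\Lambda\xi/g .
\]
By Step 1, $|\hE_{t-1}\psi(F)-\hE_t[\lambda_z\psi(F)]|\le4\Lambda(sq+\xi/g)$. The same holds with $\tilde\lambda_{\tz}$ in place of $\lambda_z$, and $\hE_{t-1}\psi(F)$ does not depend on the labeling. Therefore
\[
\big|\hE_t[(\lambda_z-\tilde\lambda_{\tz})\psi(F)]\big|\le\zeta,\qquad\text{where }\zeta=8\Lambda(sq+\xi/g).
\]
By~\eqref{eq:lam} and~\eqref{eq:clean}, replacing $\psi(F)$ with the indicator of the cell changes this average by at most $(\eta+D)q$. So for all four cells,
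\begin{equation}\label{eq:cell}
|\lambda_y-\tilde\lambda_{\ty}|\,m_{y,\ty}\le\zeta+(\eta+D)q .
\end{equation}

\textbf{Step 3 (Correctly labeled cells)}: Lemma~\ref{lem:unif} with $F\equiv1$ shows that each true class fills at least a fraction $\kappa-\xi/g$ of $S_t$. Hence $m_{y,y}\ge\kappa-\xi/g-e\ge e+3q$ for both $y$. Apply~\eqref{eq:cell} with $\ty=y$ for the label $y$ that attains $D$, and subtract $Dq$. This gives
\begin{equation}\label{eq:D}
D(e+2q)\le\zeta+\eta q .
\end{equation}

\textbf{Step 4 (Mislabeled cells)}: Sum~\eqref{eq:cell} over the two cells with $\ty=-y$. By~\eqref{eq:lam}, we get $(\eta-D)e\le2\zeta+2(\eta+D)q$. Rearranging and using~\eqref{eq:D},
\[
\eta e\le2(\zeta+\eta q)+D(e+2q)\le3(\zeta+\eta q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $1\le u\le t$, define
\[
\Phi_{u,t}=(\alpha+\xi)\big(1+s(t-u)\big)+\frac{s\alpha+\xi}{\eta_u},
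\]
and put $\Phi_{0,t}=(\alpha+\xi)(1+st)$. Unrolling~\eqref{eq:Phi} gives $\Phi_t=\min_{0\le u\le t}\Phi_{u,t}$. We claim that
\begin{equation}\label{eq:claim}
e_t\le\frac{216\Lambda^2}{g}\,\Phi_{u,t}\qquad\text{for all }t\ge u .
\end{equation}
We prove this for $u=0$ with no condition, and for all $u$ under the condition in (ii). We repeatedly use $a\le2(\alpha+\xi)$.

For $u=0$, both labelings are scored against $\theta_0$. At an example where they differ, one of them has ramp loss $1$. So $e_0\le2a$, and Lemma~\ref{lem:growth} gives $e_t\le(\Lambda^2/g)(\alpha+\xi)(20+64st)$. This implies~\eqref{eq:claim}.

Now let $u\ge1$, and assume the claim for all smaller indices. If $\eta_u=0$ there is nothing to prove. Otherwise, since $\Phi_{u-1}\ge\alpha+\xi$,
\[
e_u\le K\min_{v<u}\Phi_{v,u}=K\big(\Phi_{u-1}+s(\alpha+\xi)\big)\le2K\Phi_{u-1}.
\]
Also $3q+\xi/g\le25(\alpha+\xi)/g\le K\Phi_{u-1}$. Thus $2e_u+3q+\xi/g\le5K\Phi_{u-1}\le\kappa$, and Lemma~\ref{lem:reset} applies. As $sq+\xi/g\le9(s\alpha+\xi)/g$, it gives
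\[
e_u\le\frac1g\Big(24(\alpha+\xi)+216\Lambda\,\frac{s\alpha+\xi}{\eta_u}\Big).
\]
By Lemma~\ref{lem:growth}, for every $t\ge u$,
\[
e_t\le\frac{\Lambda^2}{g}\Big((\alpha+\xi)\big(40+64s(t-u)\big)+216\,\frac{s\alpha+\xi}{\eta_u}\Big),
\]
which proves~\eqref{eq:claim}.

The ramp loss lies in $[0,1]$, so changing a fraction $e_T$ of the labels changes the empirical loss by at most $e_T$. With Lemmas~\ref{lem:unif} and~\ref{lem:truth},
\[
L_r(\hat\theta_T,P_T)\le e_T+a+\xi\le e_T+3(\alpha+\xi)\le K\Phi_{u,T}
\]
for every $u$ for which~\eqref{eq:claim} holds. Taking $u=0$ gives (i), and minimizing over $u$ gives the first inequality in (ii). The second inequality follows by induction on $t$ from~\eqref{eq:H} and~\eqref{eq:Phi}, because $s(\alpha+\xi)\le s\alpha+\xi$.
\end{proof}

\restate{Corollary~\ref{cor:free}}{\corText}

\begin{proof}
Let $\Phi^*$ be the expression in the large parentheses. A step with $|\pi_u-\pi_{u-1}|\ge\nu$ has $\eta_u\ge4\nu$. Every time $t$ is within $\ell$ steps after such a step or after time $0$, so $\Phi_t\le\Phi^*$ for all $t$. If $5K\Phi^*\le\kappa$, apply Theorem~\ref{thm:main}(ii). Otherwise the claimed bound exceeds $1$ and holds trivially.
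\end{proof}

\restate{Theorem~\ref{thm:lower}}{\lowText}

\begin{proof}
By rescaling the inputs we may take $R=1$, so that $\rho=s$.

\textbf{Step 1 (Two families of instances)}: Cut each side of the square $[-1,1]^2$ into $\lceil4/s\rceil$ equal pieces, and let $U$ be uniform on the resulting boundary points. There are at most $20/s$ points, and neighbors are at most $s/2$ apart. Put $h=\alpha s/20$. Given numbers $v_t^y,\tilde v_t^y\in[0,1]$ that vanish at $t=0$, define the class-conditionals
\begin{align*}
P_t^y&=\alpha U+(1-\alpha)\big[(1-v_t^y)\,\delta_{(y,y)}+v_t^y\,\delta_{(y,-y)}\big],\\
\tilde P_t^y&=\alpha U+(1-\alpha)\big[(1-\tilde v_t^y)\,\delta_{(y,y)}+\tilde v_t^y\,\delta_{(-y,y)}\big].
\end{align*}
Whatever the proportions, the model $x_1$ has loss at most $\alpha$ on each $P_t$, and the model $x_2$ has loss at most $\alpha$ on each $\tilde P_t$. Both instances will start with proportion $\pi_0$. So $P_0=\tilde P_0$, and we use $x_1$ as the source model for both.

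The component $\alpha U$ puts mass at least $h$ on each boundary point. Suppose that, for all $t$ and $y$,
\begin{equation}\label{eq:speed}
|v_t^y-v_{t-1}^y|\le h\qquad\text{and}\qquad|\tilde v_t^y-\tilde v_{t-1}^y|\le h .
\end{equation}
Then the path coupling along one side of the square shows that all shifts are at most $s/2$.

For the Monge form, append an independent third coordinate, uniform on $[0,s/2]$. Each atom becomes a segment. Cut each segment into intervals in the proportions that the coupling prescribes, and map each interval affinely onto its destination segment. This map has the right push-forward and moves points by at most $s$. All inputs have norm at most $2$. The third coordinate is independent of everything else, so we suppress it below.

\textbf{Step 2 (A schedule)}: For $\tau\le T$ and $0\le\Gamma\le H_\tau$, put $\Gamma_t=\max(0,\Gamma-(\tau-t))$ for $0\le t\le\tau$. By~\eqref{eq:H}, we have $H_\tau\le\tau$ and $H_\tau\le\tau-t+1/\eta_t$. So for $1\le t\le\tau$,
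\begin{equation}\label{eq:sched}
\Gamma_0=0,\qquad\Gamma_\tau=\Gamma,\qquad|\Gamma_t-\Gamma_{t-1}|\le1,\qquad\eta_t\Gamma_t\le1 .
\end{equation}

\textbf{Step 3 (Part (i))}: Take $\tau=T$ and $\Gamma=\min(H_T,2/h)$, and put $m_t=\kappa h\Gamma_t/2\le\kappa$. Give both instances the proportions $\pi_t$, and set $v_t^y=\tilde v_t^y=m_t/\pi_t^y$. By~\eqref{eq:sched},
\[
|v_t^y-v_{t-1}^y|=\frac1{\pi_{t-1}^y}\Big|m_t-m_{t-1}+m_t\,\frac{\pi_{t-1}^y-\pi_t^y}{\pi_t^y}\Big|
\le\frac{|m_t-m_{t-1}|+m_t\eta_t}{\kappa}\le h,
\]
so~\eqref{eq:speed} holds. In both instances, the input distribution at time $t$ is
\[
\alpha U+(1-\alpha)\sum_y\big[(\pi_t^y-m_t)\,\delta_{(y,y)}+m_t\,\delta_{(y,-y)}\big].
\]
The learner's output therefore has the same law in both.

On the component $U$ the label is independent of the input, so this component contributes error at least $\alpha\kappa$ in each instance. The components at $(1,-1)$ and $(-1,1)$ have total mass $2(1-\alpha)m_T$ and carry opposite labels in the two instances. So for any classifier, the average of its two target errors is at least
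\[
\alpha\kappa+(1-\alpha)m_T\ \ge\ \alpha\kappa+\frac\kappa2\min\Big(1,\frac{\alpha sH_T}{40}\Big)\ \ge\ \frac\kappa{80}\min\{1,\alpha(1+sH_T)\}.
\]

\textbf{Step 4 (Part (ii))}: Take $\Gamma=2/(\kappa^2h)$, which is at most $H_\tau$ by hypothesis. Put $c_t=\Gamma_t/\Gamma$ for $t\le\tau$, and $c_t=1$ afterwards. The first instance has proportions $\pi_t$ and $v_t^y=c_t$. The second has
\[
\tilde\pi_t^y=(1-c_t)\pi_t^y+c_t\pi_t^{-y},\qquad
\tilde v_t^y=f(\pi_t^y,c_t),\qquad\text{where } f(p,c)=\frac{(1-p)c}{p(1-c)+(1-p)c}.
\]
These proportions lie in $[\kappa,1-\kappa]$. In both instances, the input distribution at time $t$ is
\[
\alpha U+(1-\alpha)\sum_y\pi_t^y\big[(1-c_t)\,\delta_{(y,y)}+c_t\,\delta_{(y,-y)}\big].
\]

We check~\eqref{eq:speed}. For $t>\tau$ neither $v_t^y$ nor $\tilde v_t^y$ changes, so let $t\le\tau$. For the first instance, $|c_t-c_{t-1}|\le1/\Gamma\le h$. For the second, write $N=p(1-c)+(1-p)c\ge\min(p,1-p)$. For $p\in[\kappa,1-\kappa]$,
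\[
|\partial_cf|=\frac{p(1-p)}{N^2}\le\frac1{\kappa^2},\qquad
|\partial_pf|=\frac{c(1-c)}{N^2}\le\frac c{\kappa^2}.
\]
Change $c$ first and then $p$. Using $|\pi_t-\pi_{t-1}|\le\eta_t$ and~\eqref{eq:sched},
\[
|\tilde v_t^y-\tilde v_{t-1}^y|\le\frac{|c_t-c_{t-1}|+c_t\eta_t}{\kappa^2}\le\frac2{\kappa^2\Gamma}=h .
\]

For $t\ge\tau$ we have $c_t=1$, so $\tilde\pi_t^y=\pi_t^{-y}$ and $\tilde P_t^y=P_t^{-y}$. Thus $\tilde P_T$ is $P_T$ with every label reversed, and the two target errors of any classifier sum to $1$. The learner's output has the same law in both instances, so one of its expected errors is at least $1/2$.
\end{proof}

\restate{Proposition~\ref{prop:one}}{\oneText}

\begin{proof}
We work on the event of Lemma~\ref{lem:unif}. Let $\Psi$ be half of the claimed bound. We may assume $\Psi\le1/2$, since the claim is trivial otherwise. In particular, $\xi/g\le1/100$.

\textbf{Step 1 (Finding the classes)}: Let $y$ be the class whose proportion increases at step $t$. For a model $M$, define
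\[
J(M)=\E_{P_t}\psi(M)-\E_{P_{t-1}}\psi(M+s),\qquad
G(M)=\E_{P_t^y}\psi(-M)+\E_{P_t^{-y}}\psi(M).
\]
Let $P'=\pi_{t-1}P_t^1+(1-\pi_{t-1})P_t^{-1}$. Then $\E_{P_t}\psi(M)-\E_{P'}\psi(M)=\nu(1-G(M))$. By~\eqref{eq:shift}, $\E_{P'}\psi(M)\le\E_{P_{t-1}}\psi(M+s)\le\E_{P'}\psi(M+2s)$. Hence
\begin{equation}\label{eq:J}
\nu(1-G(M))-\E_{P'}[\psi(M+2s)-\psi(M)]\ \le\ J(M)\ \le\ \nu(1-G(M)).
\end{equation}

Take $M=yM_{\theta_t^*}-s$. Wherever $YM_{\theta_t^*}\ge1-g/2$, both $\psi(M)$ and $\psi(M+2s)$ equal $\ind{Y=y}$. By~\eqref{eq:basic}, the two class-conditional probabilities of the complementary event sum to at most $2\alpha/(g\kappa)$. So $G(M)\le2\alpha/(g\kappa)$, and the subtracted term in~\eqref{eq:J} is at most $8s\alpha/(g\kappa)$.

The empirical objective is within $4\xi/g$ of $J$ for every model, so $J(M^\circ)\ge J(M)-9\xi/g$. The upper bound in~\eqref{eq:J} now gives
\[
G(M^\circ)\le\frac1{g\kappa}\Big(2\alpha+\frac{8s\alpha+9\xi}\nu\Big).
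\]
Let $e$ be the fraction of $S_t$ mislabeled by $y\,\sign(M^\circ)$. Since $\psi\ge1/2$ on $[0,\infty)$, Lemma~\ref{lem:unif} gives
\[
e\le2G(M^\circ)+\frac{4\xi}g\le\frac1{g\kappa}\Big(4\alpha+\frac{16s\alpha+22\xi}\nu\Big)\le\frac\Psi2\le\frac14 .
\]

\textbf{Step 2 (Naming the classes)}: By Lemma~\ref{lem:unif}, \eqref{eq:shift} and~\eqref{eq:basic}, the fraction of $S_t$ that $\theta$ mislabels is at most
\[
2\,\hE_t\psi(-YM_\theta)\le\frac2\kappa\,\E_{P_{t-1}}\psi(s-YM_\theta)+\frac{4\xi}g
\le\frac{4L_r(\theta,P_{t-1})}{g\kappa}+\frac{4\xi}g\le0.24 .
\]
So $\sign(M_\theta)$ and $y\,\sign(M^\circ)$ agree on more than half of $S_t$, and the algorithm keeps the labeling $y\,\sign(M^\circ)$.

\textbf{Step 3 (Retraining)}: On these labels $\theta_t^*$ has empirical loss at most $\alpha+\xi+e$, so $\theta'$ has empirical loss at most $\alpha+2\xi+e$. Returning to the true labels costs at most $e$, and passing to the population costs at most $\xi$. Thus
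\[
L_r(\theta',P_t)\le\alpha+3\xi+2e\le\frac1{g\kappa}\Big(9\alpha+\frac{32s\alpha+47\xi}\nu\Big)\le\Psi .\qedhere
\]
\end{proof}

\end{document}
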